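# The Price of Convergent Iterates in Accelerated Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAGE algorithm of Hu, Kwok and Pan attains the optimal rate for stochastic composite optimization without knowing the number $N$ of iterations, under the assumption that its iterates stay bounded. In this paper, we ask what it costs to guarantee such stability. We show that no method with the optimal rate has outputs that converge on every convex problem, even in probability. For almost sure convergence, we find the exact price. The best worst-case expected error is $\sigma D\sqrt{2\ln\ln N/N}$, where $\sigma$ bounds the noise and $D$ bounds the distance to a solution. The lower bound holds for all first-order methods. A method built from SAGE matches it up to a factor arbitrarily close to one, keeps the accelerated term $\mathcal O(LD^2/N^2)$, and converges to the minimum-norm solution.

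## 1 Introduction

Many learning problems amount to minimizing a regularized risk

$$\phi(x)=f(x)+\psi(x),\tag{1}$$

where $f$ is a smooth convex loss accessed through noisy gradients, and $\psi$ is a convex regularizer. Suppose that $\nabla f$ is $L$-Lipschitz, the noise has size $\sigma$, and some solution has norm at most $D$. Lan [1] showed that the optimal expected error after $N$ gradients is of order $LD^2/N^2+\sigma D/\sqrt N$.

Hu, Kwok and Pan [2] proposed SAGE, which is an *anytime* method: one run serves every $N$. Their rate rests on the hypothesis that an auxiliary sequence $z_t$ is bounded in mean square, and their online theorems assume that it is bounded outright. Dual averaging later gave the anytime rate with no such hypothesis [3, 4].

However, a small error at every $N$ does not mean that the model being trained settles down. Without noise, this property is free, since accelerated methods keep the optimal rate and their iterates converge [5, 6, 7]. With noise, almost sure convergence is classically obtained from square-summable stepsizes [8, 9], which cost more than a factor $\sqrt{\ln N}$ (see Section 3.2). It has also been obtained from a polynomially vanishing ridge term [10]. Recent lower bounds concern other requirements, such as almost sure rates for the objective values of SGD [11], or adaptation to an unknown $D$ [12]. To our knowledge, it has not been asked whether convergence itself has a price that every method must pay.

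In this paper, we show that it does, and we compute the price. Let $\mathrm{err}_N(D)$ be the worst-case expected error of a method after $N$ gradients. Our main result is

$$\inf_{\text{a.s. convergent methods}}\ \limsup_{N\to\infty}\ \frac{\mathrm{err}_N(D)}{\sqrt{2\ln\ln N/N}}=\sigma D.\tag{2}$$

Note that $\mathrm{err}_N$ is an expectation at a single deterministic time. The iterated logarithm is therefore due entirely to the convergence requirement. Table 1 also gives the price of weaker requirements. Moreover, under nondegenerate noise, a consistent method with the optimal rate must keep returning to *every extreme point* of the solution set (Corollary 3).

Table 1: Best anytime error under each requirement on the outputs.

| requirement | best error |
|---|---|
| bounded in mean square | order $1/\sqrt N$ |
| convergent in probability or mean square | $r_N/\sqrt N$, where $r_N\to\infty$ is necessary and sufficient |
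| bounded a.s., one method for all $D$ | $\sigma D\sqrt{2\ln\ln N/N}$, sharp as $D\to\infty$ |
| convergent a.s. | $\sigma D\sqrt{2\ln\ln N/N}$, sharp for each $D$ |

The closest precedents are in statistics. They are Farrell's bound for sequential tests [13], the oscillation of non-unique sample quantiles [14], and the conflict between consistency and minimax risk in model selection [15, 16], where an iterated logarithm also appears. Our lower bound follows their change-of-measure idea. The algorithms use a vanishing ridge term, as in [17, 10], and a selection rule in the spirit of Lepskii [18].

## 2 Setting and Mathematical Background

We work in a separable real Hilbert space of any positive dimension. Fix $L,\sigma>0$, and write $\ell_N=\ln\ln\max(N,16)$.

**(Problems)** The class $\mathcal P(L,\sigma)$ consists of the problems (1) in which $f$ is convex with $L$-Lipschitz gradient, $\psi$ is proper, closed and convex, and the solution set $X^*$ is nonempty. A call to the oracle at $x$ returns $G(x)=\nabla f(x)+\Delta$. The noise $\Delta$ is drawn afresh from a law that may depend on $x$. It has mean zero and, as in [2], $\|\Delta\|\le\sigma$. We write $x^\circ$ for the solution of minimum norm, and $\mathrm{gap}(x)=\phi(x)-\phi(x^\circ)$.

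**(Methods)** A method is any measurable, possibly randomized, rule that chooses queries and, for every $N\ge1$, outputs a point $\hat x_N$ after $N$ calls. It may use $\psi$, $L$ and $\sigma$. Its error is

$$\mathrm{err}_N(D)=\sup\{\mathbb E\,\mathrm{gap}(\hat x_N):\text{problems in }\mathcal P(L,\sigma)\text{ with }\|x^\circ\|\le D\}.$$

It is *a.s. convergent* if $\hat x_N$ converges almost surely on every problem in $\mathcal P(L,\sigma)$. The other requirements in Table 1 are defined in the same way.

**(SAGE step)** Let $\Phi=F+\psi$, where $F$ is $\mu$-strongly convex ($\mu\ge0$) with $L_F$-Lipschitz gradient. For $M>L_F$ and $0<\alpha\le1$, a SAGE step maps $(y,z)$ to $(y^+,z^+)$ by

$$\begin{aligned}x'&=(1-\alpha)y+\alpha z,\\ y^+&=\arg\min_u\{\langle\nabla F(x')+\Delta,u\rangle+\tfrac M2\|u-x'\|^2+\psi(u)\},\\ z^+&=z-(M\alpha+\mu)^{-1}[M(x'-y^+)+\mu(z-x')].\end{aligned}$$

**Lemma 1.** [2, Proposition 1] *If $\|\Delta\|\le\sigma$, then for every $x\in\operatorname{dom}\psi$,*

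$$\begin{aligned}&\Phi(y^+)-\Phi(x)+\tfrac{M\alpha^2+\mu\alpha}2\|z^+-x\|^2\\&\quad\le(1-\alpha)[\Phi(y)-\Phi(x)]+\tfrac{M\alpha^2}2\|z-x\|^2+\tfrac{\sigma^2}{2(M-L_F)}+\alpha\langle\Delta,x-z\rangle.\end{aligned}$$

*The first term on the right is absent when $\alpha=1$.*

Next, we record two elementary facts about the minimum-norm solution.

**Lemma 2.** *(i) For $\lambda>0$, the minimizer $x^\lambda$ of $\phi+\frac\lambda2\|\cdot\|^2$ lies in the ball having the segment $[0,x^\circ]$ as a diameter.*

*(ii) For every $\varepsilon>0$ there is a problem-dependent $C_\varepsilon$ such that, for all $y$,*

$$\|y\|^2-\|x^\circ\|^2\ge\tfrac12\|y-x^\circ\|^2-\varepsilon-C_\varepsilon\,\mathrm{gap}(y).$$

*Proof.* (i) We have $-\lambda x^\lambda\in\partial\phi(x^\lambda)$ and $0\in\partial\phi(x^\circ)$. Monotonicity gives $\langle x^\lambda,x^\lambda-x^\circ\rangle\le0$.

(ii) Otherwise there are points $y_k$ with

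$$\tfrac12\|y_k-x^\circ\|^2+\varepsilon+k\,\mathrm{gap}(y_k)<2\langle x^\circ,x^\circ-y_k\rangle.$$

They are bounded and $\mathrm{gap}(y_k)\to0$. A weak cluster point $y$ then lies in $X^*$ and satisfies $\langle x^\circ,x^\circ-y\rangle>0$. This is impossible, since $x^\circ$ is the projection of $0$ on $X^*$. $\square$

**Lemma 3.** *Let $M$ be the sum of real martingale differences $X_1,\dots,X_n$.*

*(i)* [19] *Suppose that $|X_i|\le a_i$ with $a_i$ predictable, and let $V=\sum a_i^2$. For constants $V_0>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$M^2\le(V+V_0)\,[2\ln(1/\delta)+\ln(1+V/V_0)].$$

*(ii)* [20] *For $1\le p\le2$, $\ \mathbb E|M|^p\le2\sum\mathbb E|X_i|^p$.*

Part (i) follows by integrating $\mathbb E e^{\gamma M-\gamma^2V/2}\le1$ over $\gamma\sim\mathcal N(0,1/V_0)$ and applying Markov's inequality.

## 3 Accelerated Gradient Method with Convergent Iterates

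Algorithm 1 runs SAGE on $\phi+\frac{\lambda_t}2\|\cdot\|^2$ while $\lambda_t$ decreases to zero. Its inputs are an integer $m\ge12$, a number $b>0$, and a positive nondecreasing sequence $h_t$ such that $h_t/t$ decreases to zero. The counter starts at $t_0=4m$, and we set

$$\alpha_t=\frac mt,\qquad\lambda_t=4L\alpha_t^2+b\sqrt{\alpha_th_t},\qquad L_t=\frac{(1-\alpha_t)\lambda_t}{\alpha_t^2}.$$

As in SAGE, an iteration costs one gradient and one proximal step, and none of $\sigma$, $D$, $N$ is needed.

---
**Algorithm 1** SAGE with a vanishing ridge.

Initialize: $y_{t_0}=z_{t_0}=\arg\min_u\{\langle G(0),u\rangle+\frac{L_{t_0}}2\|u\|^2+\psi(u)\}$.

**for** $t=t_0+1,t_0+2,\dots$ **do**

1. $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$.
2. Output $y_t=\arg\min_u\{\langle G(x_t)+\lambda_tx_t,u\rangle+\frac{L_t}2\|u-x_t\|^2+\psi(u)\}$.
3. $z_t=(1-\alpha_t)z_{t-1}+\alpha_tx_t+\frac{1-\alpha_t}{\alpha_t}(y_t-x_t)$.

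---

### 3.1 Convergence Analysis

Let $\nu_t=\sigma^2\alpha_t/\lambda_t^2$, so that $\nu_t\le\sigma^2/(b^2h_t)$. For a fixed $x\in\operatorname{dom}\psi$, define

$$V_t(x)=\frac{\phi(y_t)-\phi(x)}{\lambda_t}+\frac12\left(\|y_t\|^2-\|x\|^2+\|z_t-x\|^2\right).$$

**Proposition 1.** *For $t\ge t_0$, $\ \mathbb EV_t(x)\le(3/m+28\alpha_t)\|x\|^2+4\nu_t$.*

*Proof.* The initialization is a SAGE step on $\phi$ with $\mu=0$, $\alpha=1$ and $M=12\lambda_{t_0}\ge L+8\lambda_{t_0}$. Lemma 1 and $\|y\|^2\le2\|y-x\|^2+2\|x\|^2$ give $\mathbb EV_{t_0}\le7\|x\|^2+\nu_{t_0}$. As $\alpha_{t_0}=1/4$, the claim holds at $t_0$.

For $t>t_0$, the iteration is a SAGE step with $F=f+\frac{\lambda_t}2\|\cdot\|^2$ and $\mu=\lambda_t$. Here $L_t\alpha_t^2+\lambda_t\alpha_t=\lambda_t$ and $L_t-L-\lambda_t\ge\lambda_t/(4\alpha_t^2)$. Let $V_t^-$ denote $V_t$ with $(y_{t-1},z_{t-1})$ in place of $(y_t,z_t)$. Dividing Lemma 1 by $\lambda_t$, we obtain

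$$V_t\le(1-\alpha_t)V_t^-+2\alpha_t\nu_t+\zeta_t,\qquad\zeta_t=\frac{\alpha_t}{\lambda_t}\langle\Delta_t,x-z_{t-1}\rangle.\tag{3}$$

Since $\lambda_t$ decreases and $t^2\lambda_t$ increases, the ratio $q_t=\lambda_{t-1}/\lambda_t$ lies in $[1,1+3/t]$. Hence $V_t^-\le q_tV_{t-1}+\frac3{2t}\|x\|^2$. Moreover, $m\ge12$ gives

$$(1-\alpha_t)(1+6/t)\le1-\alpha_t/2.\tag{4}$$

Now take expectations in (3), where $\mathbb E\zeta_t=0$. The induction closes by (4) and the three relations

$$\left(1-\tfrac{\alpha_t}2\right)\tfrac3m+\tfrac3{2t}=\tfrac3m,\qquad\left(1-\tfrac{\alpha_t}2\right)\alpha_{t-1}\le\alpha_t,\qquad q_t\nu_{t-1}\le\left(1+\tfrac6t\right)\nu_t.\qquad\square$$

By strong convexity, $V_t(x^{\lambda_t})\ge\frac12\|y_t-x^{\lambda_t}\|^2$, and Lemma 2 gives $\|x^{\lambda_t}\|\le\|x^\circ\|$. This yields the following corollary, which will be used in Section 4.

**Corollary 1.** *If $\|x^\circ\|\le D$, then $\mathbb E\|y_t-x^{\lambda_t}\|^2\le(6/m+56\alpha_t)D^2+8\sigma^2/(b^2h_t)$.*

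Taking $x=x^\circ$ instead gives $\mathbb E[\mathrm{gap}(y_t)/\lambda_t+\frac12\|z_t-x^\circ\|^2]\le8D^2+4\nu_t$, which proves the next theorem.

**Theorem 1.** *If $\|x^\circ\|\le D$, then $\mathbb E\|z_t-x^\circ\|^2\le16D^2+8\sigma^2/(b^2h_t)$, and*

$$\mathbb E\,\mathrm{gap}(y_t)\le\frac{32m^2LD^2}{t^2}+\left(8bD^2\sqrt{h_t}+\frac{4\sigma^2}{b\sqrt{h_t}}\right)\sqrt{\frac mt}.$$

These bounds are uniform over the class. On each fixed problem, more is true. Define

$$\rho_t=\mathrm{gap}(y_t)/\lambda_t+\|y_t-x^\circ\|^2+\|z_t-x^\circ\|^2.$$

**Theorem 2.** *Assume that $h_t\to\infty$. On every problem in $\mathcal P(L,\sigma)$, $\mathbb E\rho_t\to0$, and almost surely*

$$\limsup_t\rho_t\le\frac{32\sigma^2}{b^2}\limsup_t\frac{\ell_t}{h_t}.\tag{5}$$

*Proof.* Fix $\varepsilon>0$ and let $U_t=V_t(x^\circ)+\varepsilon/2$. Each $U_t$ is a bounded random variable, by (3) and the boundedness of the noise. The inequalities below hold for $t$ beyond a deterministic time. Once $\lambda_tC_\varepsilon\le1$, Lemma 2 gives

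$$U_t\ge\frac{\mathrm{gap}(y_t)}{2\lambda_t}+\frac14\|y_t-x^\circ\|^2+\frac12\|z_t-x^\circ\|^2\ge\frac{\rho_t}4.\tag{6}$$

Consequently,

$$V_t^-+\varepsilon/2=U_{t-1}+(q_t-1)\,\mathrm{gap}(y_{t-1})/\lambda_{t-1}\le(1+6/t)U_{t-1}.$$

Using (3), (4), (6) and $\nu_t\to0$, we get

$$U_t\le(1-\alpha_t/2)U_{t-1}+\alpha_t\varepsilon+\zeta_t,\qquad\zeta_t^2\le2\alpha_t\nu_tU_{t-1}.\tag{7}$$

As $\sum\alpha_t=\infty$, it follows that $\limsup\mathbb EU_t\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $\mathbb E\rho_t\to0$.

For (5), we use exponential moments, as in [21]. We may assume that its right side is finite. Take any $\beta>\limsup\sigma^2\ell_t/(b^2h_t)$, and put $\varepsilon=\beta/4$ and $\gamma_t=\ell_t/(4\beta)$. For large $t$ we have $\gamma_t\nu_t\le1/4$. We also have $(1-\alpha_t/4)\gamma_t\le(1-\alpha_t/8)\gamma_{t-1}$, because $\gamma_t/\gamma_{t-1}=1+o(1/t)$. Let $\mathbb E_{t-1}$ denote expectation given the past. By (7), Hoeffding's lemma and the convexity of the exponential,

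$$\begin{aligned}\mathbb E_{t-1}e^{\gamma_tU_t}&\le\exp\left((1-\tfrac{\alpha_t}4)\gamma_tU_{t-1}+\alpha_t\gamma_t\varepsilon\right)\\&\le\exp\left((1-\tfrac{\alpha_t}8)\gamma_{t-1}U_{t-1}+\tfrac{\alpha_t}8\cdot\tfrac{\ell_t}2\right)\le e^{\gamma_{t-1}U_{t-1}}+\alpha_t\sqrt{\ln t}.\end{aligned}$$

Thus $e^{\gamma_tU_t}/\ln^2t+\sum_{i>t}\alpha_i(\ln i)^{-3/2}$ is a nonnegative supermartingale, and so is almost surely bounded. Hence $\gamma_tU_t\le2\ell_t+\mathcal O(1)$, which gives $\limsup U_t\le8\beta$. By (6), $\limsup\rho_t\le32\beta$. $\square$

### 3.2 Remarks

With $h_t=1$, Theorem 1 gives both the hypothesis and, up to constants, the conclusion of [2, Theorem 1]. This rate is already known from [3, 4]. If $h_t\to\infty$ arbitrarily slowly, the iterates converge in mean square, at the cost of a factor $\sqrt{h_t}$. With $h_t=\ell_t$, they are almost surely bounded. If $h_t/\ell_t\to\infty$, all three sequences $x_t,y_t,z_t$ converge almost surely to $x^\circ$.

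These rates cannot be obtained by retuning the original SAGE. Consider it with $\mu=0$, started at the origin, with any deterministic $L_t>L$ and $\alpha_t\in(0,1]$ for $t\ge1$. The case $\alpha_t=1$ is SGD, for which the summability obstruction below is familiar.

**Proposition 2.** *Let $D>0$. (i) If $\sup_t\mathbb E\|z_t\|^2<\infty$ on every problem, then $\sum_N(N\,\mathrm{err}_N(D))^{-2}<\infty$. In particular, $\mathrm{err}_N(D)$ is not $\mathcal O(\sqrt{\ln N/N})$.*

*(ii) For the schedule $L_t=bt^{3/2}+L$, $\alpha_t=2/(t+1)$ of* [2]*, the hypothesis in (i) fails, and $\mathrm{err}_N(D)=\Omega(\ln N/\sqrt N)$.*

*Proof.* Work on a line, with $\psi=0$ and symmetric noise $\pm\sigma$. Put $s_t=1/(L_t\alpha_t)$ and $A_N=1/L+\sum_{t\le N}s_t$. Then $z_t=z_{t-1}-s_tG(x_t)$ and $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$, so

$$y_N=-\sum_{t\le N}\omega_ts_tG(x_t),\qquad\omega_t=1-\prod_{i=t}^N(1-\alpha_i)\in[0,1].$$

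Let $f'(x)$ be $L(x-D)$ clipped to $[-g,g]$, so that $\mathrm{gap}(x)\ge g(|x-D|-g/L)$. With $Y=-\sum\omega_ts_t\Delta_t$, we have $\mathrm{gap}(y_N)\ge g(|Y-D|-gA_N)$. By symmetry, $\mathbb E|Y-D|\ge\max(D,\mathbb E|Y|)$. Optimizing over $g$ gives

$$\mathrm{err}_N(D)\ge\max(D,\mathbb E|Y|)^2/(4A_N).$$

When $f=0$, $\mathbb Ez_N^2=\sigma^2\sum_{t\le N}s_t^2$. So in (i), $\sum s_t^2<\infty$, and Hardy's inequality gives $\sum(A_N/N)^2<\infty$.

In (ii), $s_t\sim1/(2b\sqrt t)$, so $\sum s_t^2=\infty$ and $A_N=\mathcal O(\sqrt N)$. As $\omega_t\ge3/4$ for $t\le N/2$, Khintchine's inequality gives $\mathbb E|Y|=\Omega(\sqrt{\ln N})$. $\square$

## 4 Accelerated Gradient Method with the Optimal Constant

To guarantee almost sure convergence, Theorem 2 still pays an unbounded factor on top of $\sqrt{\ell_N}$. In this section, we remove that factor. The key observation is that a run with $h_t=4^j\ell_t$ has a worst-case bound that grows with $j$. Yet by (5), on each fixed problem, both its oscillation and its error are eventually *small* for large $j$. We therefore test how large a $j$ is affordable at present.

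The test compares two points $p,q\in\operatorname{dom}\psi$ using $n$ oracle calls:

$$T(p,q;n)=\psi(q)-\psi(p)+\frac1n\sum_{i=1}^n\left\langle G\left(p+\tfrac in(q-p)\right),q-p\right\rangle.$$

Apart from noise, the last term is a right Riemann sum of a nondecreasing, $L\|q-p\|^2$-Lipschitz function. Hence

$$0\le T(p,q;n)-\mathcal E-[\phi(q)-\phi(p)]\le\frac{L\|q-p\|^2}{2n},\tag{8}$$

where $\mathcal E$ is an average of $n$ martingale differences, each bounded by $\sigma\|q-p\|$.

Fix $\eta\in(0,1/2]$ and an arbitrary length $R>0$. We use copies of Algorithm 1 with $b=\sigma/R$ and $m=\lceil12/\eta^2\rceil$:

- a *fast* copy, with $h_t=\eta^{-2}$;
- a *slow* copy, with $h_t=\eta^{-2}\ell_t^2$;
- a copy for each $j\ge1$, with $h_t=4^j\ell_t$.

Time is divided into epochs. Let $n_k=\lceil(1+\eta)^k\rceil$ and $n_{k,j}=\lceil\eta2^{-j}n_k\rceil$. Let $H$ be the least integer with $(1+\eta)^{-H}\le\eta$, and put

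$$I_k=\{i\ge1:k-H<i\le k\},\qquad S_k=\sum_{i\in I_k}n_i.$$

In epoch $k$, a bar denotes the weighted average over this window: $\overline a=S_k^{-1}\sum_{i\in I_k}n_ia_i$.

---
**Algorithm 2** SAGE with tested outputs.

**for** $k=1,2,\dots$ **do**

1. Advance the fast and slow copies by $n_{k,0}$ calls each, and copy $j$ by $n_{k,j}$ calls for $1\le j\le k$. Let $w_k$, $c_k$ and $u_k^j$ be their respective current outputs.
2. Whenever $\|u_k^j-c_k\|>6R2^{-j}$, redefine $u_k^j=c_k$. Copy $j$ itself is not altered.
3. Compute $T_k^0=T(w_k,c_k;n_k)$, and $T_k^j=T(c_k,u_k^j;n_{k,j})$ for $1\le j\le k$.
4. Set $d_k=\left(\eta^2R^2+\overline{\|w-c\|^2}\right)^{1/2}$ and $\tau_k=\frac\sigma{\sqrt{S_k}}\left((1+2\eta)d_k\sqrt{2\ln k}+\frac{d_k^2}{\eta R}\right)$.
5. Accept $j\in\{1,\dots,\min I_k\}$ if $\overline{T^0}+\overline{T^j}\le\tau_k$. Output $\overline{u^j}$ for the largest accepted $j$, or $\overline w$ if none is accepted.

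---

Each output is held until the next epoch ends. During the first epoch, the output is the initial point of the fast copy. Below, $C$ denotes absolute constants, and $C_\eta$ denotes constants that depend only on $\eta$.

**Theorem 3.** *On every problem in $\mathcal P(L,\sigma)$, the outputs of Algorithm 2 converge almost surely, in norm, to $x^\circ$. Moreover, for all $D$ and $N$,*

$$\mathrm{err}_N(D)\le\sigma\,[D+C\eta(D+R)]\sqrt{\frac{2\ell_N}N}+C_\eta B_N,\tag{9}$$

*where $B_N=LD^2/N^2+\sigma(D^2/R+R)/\sqrt N$.*

With $R=D$, $B_N$ is the optimal rate of [1]. Convergence thus adds just one term to that rate.

*Proof.* Let $\|x^\circ\|\le D$, and let $N_k$ be the number of calls made by the end of epoch $k$. Consider $N_k\le N<N_{k+1}$. (For $N<N_1$, (9) follows from Theorem 1.)

*Counting calls.* Epoch $k$ uses at most $(1+4\eta)n_k+2k+2$ calls. Therefore

$$\limsup_k N_{k+1}/S_k\le(1+4\eta)(1+\eta)/(1-\eta).$$

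Also $\ell_N/\ln k\to1$. So there is $k_0=k_0(\eta)$ such that

$$\sqrt{2\ln k/S_k}\le(1+C\eta)\sqrt{2\ell_N/N}\qquad(k\ge k_0).\tag{10}$$

For all $k$ and $i\in I_k$, we also have $n_i\ge N/C_\eta$.

*Bounding $d_k$.* By Corollary 1, each of $w_i$ and $c_i$ is within $4(D+R)$, in root mean square, of some deterministic point $x^\lambda$. Once $56\alpha_t\le\eta^2/2$, this improves to $\eta(D+3R)$. By Lemma 2, any two points $x^\lambda$ are within $D$ of each other. Enlarging $k_0$ if necessary, we obtain

$$(\mathbb Ed_k^2)^{1/2}\le\begin{cases}9(D+R)&\text{for all }k,\\ D+7\eta(D+R)&\text{for }k\ge k_0.\end{cases}\tag{11}$$

*Bounding the test noise.* Let $\mathcal E_i^j$ be the noise in $T_i^j$. Each $\overline{\mathcal E^j}$ is a sum of martingale differences with predictable bounds. The squares of these bounds add up to at most

$$\frac{\sigma^2(d_k^2-\eta^2R^2)}{S_k}\quad(j=0),\qquad\frac{36\sigma^2R^22^{-j}}{\eta S_k}\quad(j\ge1).\tag{12}$$

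*The error bound.* Suppose that $j$ is accepted. By convexity and the first inequality in (8),

$$\phi(\overline{u^j})-\overline{\phi(w)}\le\overline{T^0}+\overline{T^j}-\overline{\mathcal E^0}-\overline{\mathcal E^j}\le\tau_k-\overline{\mathcal E^0}-\overline{\mathcal E^j}.$$

Hence, whether or not an index is accepted,

$$\mathrm{gap}(\hat x_N)\le\overline{\mathrm{gap}(w)}+\tau_k+\sum_{j=0}^{\min I_k}|\overline{\mathcal E^j}|.$$

The first term has expectation at most $C_\eta B_N$, by Theorem 1. The same holds for the last term, by (11) and (12). For $k\ge k_0$, (10) and (11) bound $\mathbb E\tau_k$ by the right side of (9). For $k<k_0$, we have $\mathbb E\tau_k\le C_\eta B_N$. This proves (9).

*Convergence.* Fix a problem and an index $j\ge1$, and put $\theta_k=\sigma R\sqrt{\ln k/S_k}$. By Theorem 2, $c_k\to x^\circ$ almost surely. The following four estimates hold almost surely for all large $k$.

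First, (5) gives $\limsup\rho_t\le32R^24^{-j}$ for copy $j$. As $32<36$, step 2 eventually leaves $u_k^j$ unchanged. During the window $I_k$, the counter of copy $j$ satisfies $t\ge2^{-j}S_k/C_\eta$ and $\ell_t\le2\ln k$. Since $\lambda_t\sim(\sigma/R)2^j\sqrt{m\ell_t/t}$ and $\mathrm{gap}(y_t)\le\lambda_t\rho_t$, we get

$$\overline{\mathrm{gap}(u^j)}\le C_\eta2^{-j/2}\theta_k.$$

Second, (12), Azuma's inequality and the Borel–Cantelli lemma give $\overline{\mathcal E^j}\le C_\eta2^{-j/2}\theta_k$.

Third, apply Lemma 3(i) with $V_0=\sigma^2\eta^2R^2/S_k$ and the summable failure probabilities $\delta=k^{-(1+\eta)^2}$. Using $\sqrt{\ln x^2}\le x$ for $x\ge1$, and $d_k\ge\eta R$, we get

$$\overline{\mathcal E^0}\le\frac\sigma{\sqrt{S_k}}\left((1+\eta)d_k\sqrt{2\ln k}+\frac{d_k^2}{\eta R}\right)\le\tau_k-\eta^2\theta_k.$$

Fourth, the quadrature errors in (8) contribute at most $C_\eta Ld_k^2/S_k$ to $\overline{T^0}+\overline{T^j}$. This is $o(\theta_k)$, because $\sum_kd_k^2/\sqrt{S_k}$ has finite expectation by (11).

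Adding these estimates and using $\mathrm{gap}(w_i)\ge0$, we obtain

$$\overline{T^0}+\overline{T^j}\le\tau_k-\left(\eta^2-C_\eta2^{-j/2}-o(1)\right)\theta_k.$$

Thus every sufficiently large fixed $j$ is accepted in all but finitely many epochs. The selected index $j_k$ therefore tends to infinity. By step 2, the output is within $6R2^{-j_k}$ of $\overline c$, and $\overline c\to x^\circ$. $\square$

## 5 Lower Bounds

In this section, we show that no method does better. The idea is that a method which has settled down cannot be reacting to a slight slope along the solution set.

Let $v$ be a unit vector. We say that the noise has *level $s$ along $v$* if there is a bounded measurable map $x\mapsto a_x$ such that, at every query $x$,

$$\mathbb E[\langle a_x,\Delta\rangle\Delta]=v,\qquad\langle a_x,v\rangle\le s^{-2}.$$

This holds if $\Delta=\pm sv$ with equal probabilities. It holds for every $v$ if the covariance of the noise is always at least $s^2I$. Define

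$$\Lambda(D)=\limsup_N\frac{\mathrm{err}_N(D)}{\sqrt{2\ell_N/N}}.$$

**Theorem 4.** *Run any method on a problem in $\mathcal P(L',\sigma')$, where $L'<L$ and $\sigma'<\sigma$. Assume that the noise has level $s$ along $v$, and let $x^*$ be a solution with $\|x^*\|\le D$.*

*(i) $\Lambda(D)\ge s\,\mathbb E\left[\liminf_N\langle v,\hat x_N-x^*\rangle_+\right]$.*

*(ii) If $\hat x_N\to X$ in probability and $\mathbb P(\langle v,X-x^*\rangle>0)>0$, then $\sqrt N\,\mathrm{err}_N(D)\to\infty$.*

*Proof.* Fix $\varepsilon>0$. Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\min(1,r/\varepsilon)$ at $r>0$. For $\tau>0$, consider

$$f_\tau(x)=f(x)+\tau\chi(\langle v,x-x^*\rangle).$$

Put $\xi=\chi'(\langle v,x-x^*\rangle)\langle a_x,\Delta\rangle$. This variable is uniformly bounded, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le s^{-2}$. Define a new oracle by multiplying the law of the original answer by the density $1+\tau\xi$. Its mean is $\nabla f_\tau(x)$, and its noise is at most $\sigma'+\tau$. So for small $\tau$ the new problem is in $\mathcal P(L,\sigma)$, and $x^*$ still solves it.

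The gap of $\hat x_N$ in the new problem is at least $\tau W_N$, where

$$W_N=\min\{1/\varepsilon,\ (\langle v,\hat x_N-x^*\rangle-\varepsilon)_+\}.$$

Taking all expectations under the original problem, we conclude that

$$\mathrm{err}_N(D)\ge\tau\,\mathbb E[Z_N(\tau)W_N],\qquad Z_N(\tau)=\prod_{t\le N}(1+\tau\xi_t).\tag{13}$$

(i) Fix $\gamma\in(0,1)$ and $p\in(1,2]$ with $p\gamma^2<1$. Let $\tau_k=\gamma s\sqrt{2\ln k/k!}$. Factor $Z_{k!}(\tau_k)=P_kQ_k$, where $P_k=Z_{(k-1)!}(\tau_k)$. The variables $Q_k-1$ are martingale differences, and

$$\mathbb E|Z_{k!}(\tau_k)-Q_k|=\mathbb E|P_k-1|\le(\mathbb EP_k^2-1)^{1/2}\le(e^{2(\ln k)/k}-1)^{1/2}\to0.$$

By Taylor's theorem, uniformly in the past as $\tau\to0$,

$$\mathbb E_{t-1}(1+\tau\xi_t)^p\le1+\tfrac12p(p-1)\tau^2s^{-2}(1+o(1)).$$

Hence $\mathbb EQ_k^p\le k^{p(p-1)\gamma^2+o(1)}$. As $|Q_k-1|^p\le Q_k^p+1$, Lemma 3(ii) gives

$$\mathbb E\Big|\frac1K\sum_{K<k\le2K}(Q_k-1)\Big|^p\le K^{-(p-1)(1-p\gamma^2)+o(1)}\to0.$$

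So $\bar Z_K=\frac1K\sum_{K<k\le2K}Z_{k!}(\tau_k)$ satisfies $\mathbb E|\bar Z_K-1|\to0$. Averaging (13), and using the boundedness of $W_N$,

$$\max_{K<k\le2K}\frac{\mathrm{err}_{k!}(D)}{\tau_k}\ge\mathbb E\Big[\bar Z_K\inf_{N\ge K}W_N\Big]\longrightarrow\mathbb E\Big[\liminf_NW_N\Big].$$

Since $\ell_{k!}\sim\ln k$, this shows that $\Lambda(D)\ge\gamma s\,\mathbb E[\liminf W_N]$. Now let $\gamma\uparrow1$ and $\varepsilon\downarrow0$.

(ii) Here $W_N$ converges in mean square to some $W$, and $\mathbb EW>0$ for small $\varepsilon$. Fix $M>0$ and take $\tau=M/\sqrt N$, so that $\mathbb EZ_N(\tau)^2\le e^{M^2/s^2}$. For fixed $n$ and $N\to\infty$,

$$\mathbb E[Z_N(\tau)W_n]=\mathbb E[Z_n(\tau)W_n]\to\mathbb EW_n.$$

By the Cauchy–Schwarz inequality, replacing $W_n$ with $W_N$ changes the left side by at most $e^{M^2/(2s^2)}(\mathbb E|W_N-W_n|^2)^{1/2}$. Letting $n\to\infty$ shows that $\mathbb E[Z_N(\tau)W_N]\to\mathbb EW$. By (13), $\liminf\sqrt N\,\mathrm{err}_N(D)\ge M\,\mathbb EW$, and $M$ is arbitrary. $\square$

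**Corollary 2.** *Let $D>0$.*

*(i) Every method that is convergent in probability has $\sqrt N\,\mathrm{err}_N(D)\to\infty$.*

*(ii) Every a.s. convergent method has $\Lambda(D)\ge\sigma D$.*

*(iii) Every a.s. bounded method has $\liminf_{D\to\infty}\Lambda(D)/D\ge\sigma$.*

*Proof.* Take $f=\psi=0$ and noise $\pm sv$, with $s<\sigma$ arbitrary. Apply Theorem 4 with direction $v$ and solution $-Dv$, and then with direction $-v$ and solution $Dv$. If $X$ is the limit of the outputs, then

$$(D+\langle v,X\rangle)_++(D-\langle v,X\rangle)_+\ge2D.$$

This gives (i) and (ii). For (iii), Theorem 4 gives $\Lambda(D)\ge s\,\mathbb E(D-\sup_N\|\hat x_N\|)_+$. Divide by $D$ and use dominated convergence. $\square$

Corollary 2(ii) and Theorem 3, with $\eta\downarrow0$, prove (2). The rest of Table 1 follows from Corollaries 1 and 2 and Theorems 1–3. The proofs of (i) and (ii) are unchanged if $\psi$ is the indicator of the ball of radius $D$. So a known bounded domain does not lower the price of convergence.

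Finally, Theorem 4 describes how a method behaves if it does not pay this price.

**Corollary 3.** *Let a method on $\mathbb R^d$ have $\mathrm{err}_N(D)=o(\sqrt{\ell_N/N})$. Run it on a problem in $\mathcal P(L',\sigma')$, with $L'<L$ and $\sigma'<\sigma$. Assume that all solutions have norm at most $D$, and that the noise covariance is always at least $s^2I$ for some $s>0$. Then, almost surely on the event $\mathrm{gap}(\hat x_N)\to0$, every extreme point of $X^*$ is a cluster point of $\hat x_N$.*

*Proof.* Here $\Lambda(D)=0$. By Theorem 4(i), almost surely

$$\liminf_N\langle v,\hat x_N\rangle\le\min_{x\in X^*}\langle v,x\rangle$$

for all $v$ in a countable dense set of unit vectors. As $X^*$ is compact, $\phi$ has bounded level sets. On the stated event, the outputs are therefore bounded, and their cluster points form a compact subset of $X^*$. This subset has the same support function as $X^*$, so its convex hull is $X^*$. Hence it contains all the extreme points. $\square$

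## 6 Conclusion

In this paper, we determined what stability costs in anytime stochastic composite optimization. Boundedness in mean square, which the analysis of SAGE assumes, is free once a vanishing ridge is added. Convergence in probability costs an unbounded but arbitrarily slowly growing factor. Almost sure convergence costs the error $\sigma D\sqrt{2\ln\ln N/N}$, and is compatible with acceleration.

The upper bounds assume bounded noise. Algorithm 2 also needs $\sigma$, and only its outputs are shown to converge. We do not know whether the infimum in (2) is attained, or whether it changes if the queries must converge as well.
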